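# Repairing non-monotone data sets by changing attribute values: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-monotone data set can be repaired optimally in polynomial time when only its labels are changed. This paper treats repairs that change real-valued attributes, with or without the labels. Minimizing the number of changed values remains polynomial. For the sum of the displacements, or of their squares, measured in an absolute norm, we prove a dichotomy. The problem is polynomial for weighted maximum norms. It is NP-hard, under Turing reductions, for every other absolute norm in every fixed dimension of at least two, even with two classes. In particular, total least squares isotonic regression with one explanatory variable is NP-hard. For this planar problem, and for two attributes with two classes, we give a polynomial-time approximation scheme. When the dimension is part of the input, the best polynomial-time approximation ratio for the sum of absolute or squared changes has order log n, unless P = NP.

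## 1 Introduction

A data set is monotone if an instance that scores at least as well as another on every attribute never has the lower label. Data on loans, grades or medical risk are expected to behave in this way, but measured data seldom do so exactly. The usual remedy is to change labels. This treats the attributes as exact, although an income or a blood pressure can be recorded wrongly just as a rating can.

Three lines of earlier work are relevant. The first changes labels only. Feelders, Velikova and Daniels [5], Rademaker et al. [13] and Pijls and Potharst [12] minimize the number of new labels by means of a maximum antichain in the violation graph. Pijls and Potharst end by asking how to repair a data set by changing its attribute values, or its attribute values and labels together. These two questions are our subject.

The second line comes from state-trace analysis in psychology. There, *coupled monotonic regression* moves two measured variables, with least squared error, until they are ordered alike. With unit weights this is the total least squares form of isotonic regression: a monotone curve is fitted by orthogonal distances. Kalish et al. [7] solve it by branch and bound. We know of no earlier hardness proof or approximation scheme for it.

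The third line fits monotone principal curves. Lim, Nam and Sohn [10] use convex duality, and they measure residuals through the diagonal parametrization of a monotone curve, which goes back to Minty [11]. They obtain statistical error bounds, but do not minimize orthogonal distances.

We prove the following for real-valued attributes.

1. The least number of changed values equals the least number of changed labels. This holds even if each instance may change only one prescribed attribute (Theorem 1).
2. Let the cost be the sum of the displacements, or of their squares, in an absolute norm. The problem is polynomial for weighted maximum norms (Theorem 3) and NP-hard for all other absolute norms (Theorem 4). This is the main result. It includes coupled monotonic regression.
3. There is an approximation scheme for one attribute with a numeric label, and for two attributes with two classes, if the norm can be evaluated efficiently (Theorem 5). Unless P = NP, no such scheme is fully polynomial.
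4. For the sum of absolute or squared changes in unbounded dimension, ratio $O(\log n)$ is achievable, and this order is optimal unless P = NP (Theorem 6).

Section 2 gives the definitions. Sections 3 and 4 contain the exact algorithms, and Section 5 the hardness proof. Sections 6 and 7 deal with approximation, and Section 8 concludes.

## 2 Monotone data sets and repairs

A data set $S$ consists of $n$ instances, which need not be distinct. An instance $x$ has $d$ real attribute values and a label $f(x)$. Labels are linearly ordered and coded as numbers. For vectors, $x\le y$ means that $x_k\le y_k$ for all $k$, and $x\ll y$ means that $x_k<y_k$ for all $k$. The indicator vector of a set $J$ of coordinates is $\mathbf 1_J$, and $\mathbf 1$ is the all-ones vector.

**Definition 1** *Instances $x,y$ with $x\le y$ and $f(x)>f(y)$ form a violation pair. A data set without violation pairs is monotone.*

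The violation pairs are the arcs of the *violation graph*. Its vertex set $V$ consists of the instances that occur in such a pair. The graph is acyclic and transitive.

To measure the size of a change, we regard the changeable values of an instance as a point in $\mathbb R^D$. A transitive relation $\rhd$ tells which pairs must be checked.

- In **Problem A** only attributes change. Here $D=d$, the point is the attribute vector, and $x\rhd y$ means $f(x)>f(y)$.
- In **Problem AL** attributes and numeric labels change. Here $D=d+1$, the point is the attribute vector followed by $-f(x)$, and $x\rhd y$ holds for all $x,y$.

**Definition 2** *A conflict is a pair of points with $x\rhd y$ and $x\ll y$. Its gap is $\gamma(x,y)=\min_k(y_k-x_k)$. A repair gives every instance $x$ a new point $x'$ such that no conflict remains. Its cost is $\sum_x\|x'-x\|^r$, where $r\in\{1,2\}$.*

A repair may leave ties, so the minimum cost is attained. Ties are harmless. Adding an arbitrarily small positive multiple of the label to all attributes turns a repaired data set into a monotone one. Hence the minimum cost of a repair is the infimum of the costs of making $S$ monotone. Coupled monotonic regression is Problem AL with $d=1$, $r=2$ and the Euclidean norm.

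Throughout, the norm is *absolute*: $\|v\|$ depends only on the numbers $|v_k|$. It is then nondecreasing in each of them. We choose units in which the coordinate vectors have norm 1, and we assume that the input is rational in these units. Then

$$\|v\|_\infty\le\|v\|\le\|\mathbf 1\|\,\|v\|_\infty\le D\|v\|_\infty .$$

The weighted maximum norms are exactly the norms with $\|\mathbf 1\|=1$.

## 3 The Insertion algorithm

We first count changed values. More generally, let $w_{x,k}\in(0,\infty]$ be the price of changing attribute $k$ of $x$, where $k=0$ stands for the label. We assume that $w_x=\min_k w_{x,k}$ is finite.

Write $x\le_k y$ if $x_i\le y_i$ for all attributes $i\ne k$. For a set $R$ of instances, taken with their current values, define

$$\begin{aligned}
\ell_k(x)&=\max\{y_k\mid y\in R,\ x\le_k y,\ f(y)<f(x)\},\\
u_k(x)&=\min\{z_k\mid z\in R,\ z\le_k x,\ f(z)>f(x)\}.
\end{aligned}$$

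Here $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. These are the analogues, for an attribute, of the border functions of [12]. Line 6 of Algorithm 1 is the relabeling step of that paper.

**Algorithm 1** The Insertion algorithm

```
 1: Y = an antichain of maximum w-weight in the violation graph;
 2: R = (S \ V) ∪ Y;
 3: for all x ∈ V \ Y do
 4:    select k with w(x,k) = w(x);
 5:    if k = 0 then
 6:       choose f(x) between max{f(y) | y ∈ R, y ≤ x}
                          and min{f(z) | z ∈ R, x ≤ z};
 7:    else
 8:       choose x_k with ℓ_k(x) < x_k < u_k(x);
 9:    end if
10:    add x to R;
11: end for
```

**Theorem 1** *Algorithm 1 makes $S$ monotone at minimum total price, in polynomial time. This price is $\sum_{x\in V\setminus Y}w_x$.*

**Proof** We show that $R$ stays monotone. It is monotone after line 2. In line 6 the maximum does not exceed the minimum, since $R$ is monotone, and any label between them creates no violation.

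Suppose that $u_k(x)\le\ell_k(x)$ in line 8, with the two values attained by $z$ and $y$. Then $z_k\le y_k$ and $z\le_k x\le_k y$, so $z\le y$. But $f(z)>f(x)>f(y)$, which contradicts the monotonicity of $R$. So the interval is nonempty. By the definition of the borders, a value inside it creates no violation.

In any solution, the unchanged instances of $V$ form an antichain, and every other instance $x\in V$ costs at least $w_x$. This proves optimality. Line 1 is a network flow computation [5], and the loop takes $O(dn|V|)$ steps. □

## 4 The Boundary algorithm

We turn to the cost of Definition 2. Moving an instance may bring it into conflict with instances that it did not conflict with before. The next theorem shows that such new conflicts can be ignored during the optimization. As in Fulkerson's proof of Dilworth's theorem [6], every instance is given two separate roles.

**Definition 3** *A cover assigns vectors $a_x,b_x\ge0$ to every instance, such that $x+a_x\not\ll y-b_y$ for every conflict $(x,y)$ of the original data. Its cost is $\sum_x(\|a_x\|^r+\|b_x\|^r)$.*

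Since the vectors are nonnegative, the same condition holds for all pairs $x\rhd y$. Given a cover, define an open set $I(x)$ and a closed set $C(x)\supseteq I(x)$ by

$$\begin{aligned}
I(x)&=\{p\mid p\ll y-b_y\text{ for some }y\text{ with }x\rhd y\},\\
C(x)&=\{p\mid p\le y-b_y\text{ for some }y\text{ with }x\rhd y\text{ or }y=x\}.
\end{aligned}$$

Then $x+a_x\notin I(x)$ and $x-b_x\in C(x)$. So the points required in Algorithm 2 exist, and they can be found in $O(Dn^2)$ arithmetic steps.

**Algorithm 2** The Boundary algorithm

```
1: for all x ∈ S do
2:    if x ∈ I(x) then
3:       x' = first point outside I(x) on the segment from x to x + a_x;
4:    else if x ∉ C(x) then
5:       x' = first point of C(x) on the segment from x to x − b_x;
6:    else
7:       x' = x;
8:    end if
9: end for
```

**Theorem 2** *Algorithm 2 turns a cover into a repair of no greater cost. The minimum cost of a cover equals the minimum cost of a repair.*

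**Proof** In all three cases $x'\in C(x)\setminus I(x)$. Indeed, in line 3 the point $x'$ is a limit of points of $I(x)$, and in line 5 it is a limit of points outside $C(x)$.

Suppose that $x\rhd y$ and $x'\ll y'$. We have $y'\le z-b_z$ for some $z$ with $z=y$ or $y\rhd z$. By transitivity $x\rhd z$, so $x'\in I(x)$, a contradiction. Thus the output is a repair, and $\|x'-x\|\le\max(\|a_x\|,\|b_x\|)$.

Conversely, take an optimal repair. The positive and negative parts of its displacements form a cover. Applied to this cover, Algorithm 2 moves no instance farther than before, because the norm is absolute. Moreover, each new displacement is either nonnegative or nonpositive. The positive and negative parts of the new displacements therefore form a cover whose cost is that of an optimal repair. □

**Theorem 3** *For the maximum norm, Problems A and AL can be solved exactly in polynomial time, with $D$ part of the input. If $r=1$, the minimum cost is the largest total gap of a set of pairwise disjoint conflicts. For any other absolute norm, the same repair is within a factor $\|\mathbf 1\|^r$ of optimal.*

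**Proof** Replacing $a_x$ by $\|a_x\|_\infty\mathbf 1$, and likewise $b_x$, preserves a cover and its cost. By Theorem 2 it therefore suffices to minimize $\sum_x(\alpha_x^r+\beta_x^r)$ subject to $\alpha,\beta\ge0$ and

$$\alpha_x+\beta_y\ge\gamma(x,y)\qquad\text{for every conflict }(x,y).$$

This is a linear or convex quadratic program, so it is solvable in polynomial time [9].

For $r=1$ the dual is a maximum weight bipartite matching problem. A matching is a set of conflicts that forms disjoint directed paths on $S$. Conflicts are transitive, and $\gamma(x,z)\ge\gamma(x,y)+\gamma(y,z)$. So each path can be replaced by the conflict between its ends without loss of weight. The last assertion follows from the norm inequalities of Section 2. □

The matching formula parallels a known one for the $L_1$ cost of changing labels [3].

## 5 The Zigzag construction

**Theorem 4** *Fix $D\ge2$, $r\in\{1,2\}$ and an absolute norm on $\mathbb R^D$ that is not a weighted maximum norm. Then Problem A with two classes and Problem AL are NP-hard under polynomial-time Turing reductions. Unless P = NP, neither can be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

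The idea is as follows. Many copies of a point pin the boundary between the classes to that point. Between two pins, the boundary can pass through the lower left or the upper right corner of a small box, which encodes one bit. An instance with two or three nearest corners encodes a clause. Placing the boxes along a large zigzag lets many clauses run side by side, so that the bits form a two-dimensional grid.

All constants in this section, including those in $O(\cdot)$, depend only on $D$ and the norm.

### 5.1 A planar section of the unit ball

Choose a minimal set $J$ with $\|\mathbf 1_J\|>1$. It has at least two elements, say $1,2\in J$. Put $J'=J\setminus\{1,2\}$. Choose $\theta\in(0,1)$ such that $c=\theta\mathbf 1_{J'}\in\mathbb R^{D-2}$ satisfies $\|(1,1,c)\|>1$, and let

$$K=\{a\in\mathbb R^2\mid\|(a,c)\|\le1\}.$$

For $D=2$ this is the unit ball. In general $\|(0,0,c)\|\le\theta$, and $K$ is a compact convex subset of $[-1,1]^2$ that is symmetric in both axes. It contains $(1,0)$ and $(0,1)$ but not $(1,1)$. Hence it has no greatest element.

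Let $T$ be the rightmost of the highest points of $K$, and $T'$ the highest of the rightmost points. Until Section 5.4 we rescale the two axes so that $T'-T=(1,-1)$.

For $\sigma>0$ put $\eta(x)=\sigma x_1+x_2$ and $\eta'(x)=x_1+\sigma x_2$.

**Lemma 1** *There is a $\sigma\in(0,\frac12)$ for which $\eta$ and $\eta'$ have unique and distinct maximizers $U$ and $U'$ on $K$, and for which all $x\in K$ satisfy*

$$\|x-U\|_\infty^2=O(\eta(U)-\eta(x)),\qquad\|x-U'\|_\infty^2=O(\eta'(U')-\eta'(x)).$$

**Proof** The function $h(s)=\max_{x\in K}(sx_1+x_2)$ is convex and Lipschitz. A convex function has a second-order expansion almost everywhere. At such a point $\sigma$ the maximizer $U$ is unique, and for some $\kappa>0$ we have $h(\sigma+s)\le h(\sigma)+sU_1+\kappa s^2$ for all $s$. For $x\in K$ this gives

$$\eta(U)-\eta(x)\ge\max_s\big(s(x_1-U_1)-\kappa s^2\big)=(x_1-U_1)^2/(4\kappa).$$

Since $x_2-U_2=\eta(x)-\eta(U)-\sigma(x_1-U_1)$ and $K$ is bounded, the first estimate follows. The second is symmetric. If $U=U'$ for arbitrarily small $\sigma$, a limit of these points would be a greatest element of $K$. □

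Fix such a $\sigma$ and put $\mu=\sigma/4$. Let $T+(\mu,-\nu)$ be the highest point of $K$ with first coordinate $T_1+\mu$. By convexity and the choice of $T$, we have $0<\nu\le\mu$.

Define $L$ by $\sigma(1+L)=1+\mu$, and put $e=(1+L,-1-\mu)$. This is a positive multiple of $(1,-\sigma)$. Since $\eta(U')<\eta(U)$ and $\eta'(U')>\eta'(U)$, the vector $U'-U$ is a combination of $(1,-\sigma)$ and $(\sigma,-1)$ with positive coefficients. So we can choose a positive multiple $e'$ of $(\sigma,-1)$ such that $e+e'$ is a positive multiple of $U'-U$. Let $H$ be the linear function with $H(e)=1$ and $H(e')=-1$.

### 5.2 Pins and balls

We construct a sequence of points called *pins*, each weakly to the right of and weakly below its predecessor. Two consecutive pins span a *box*. Its *low* and *high* corners are their coordinatewise minimum and maximum. Two integers $N$ and $m$ will be chosen in Section 5.3.

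The *shallow pattern* consists of the pins

$$(-L,2\mu),\quad(0,\mu),\quad(\mu,0),\quad(1,-\nu),\quad(1,\mu-1),$$

translated by $je$ for $j=1,\dots,N$. The last pin of one period is the first pin of the next. Before translation, the boxes of period $j$ are as follows.

| box | low corner | its $\eta$-value | high corner | its $\eta$-value |
|---|---|---|---|---|
| $F_j$ | $(-L,\mu)$ | $\sigma-1$ | $(0,2\mu)$ | $2\mu$ |
| $Q_j$ | $(0,0)$ | $0$ | $(\mu,\mu)$ | $\mu(1+\sigma)$ |
| $G_j$ | $(\mu,-\nu)$ | $\sigma\mu-\nu$ | $(1,0)$ | $\sigma$ |
| zero width | $(1,\mu-1)$ | $\sigma+\mu-1$ | $(1,-\nu)$ | $\sigma-\nu$ |

Recall that $\eta(e)=0$. Among all corners of the pattern, $\eta$ is smallest at the low corners of the $F_j$ and largest at the high corners of the $G_j$. Its value $\sigma+\mu-1$ at the first and last pin lies strictly in between.

The *steep pattern* consists of the pins $0,e',\dots,Ne'$. Its boxes, from left to right, are $Z_N,\dots,Z_1$. The boxes $F_j,Q_j,G_j,Z_j$ are called *sites*. They have positive width and height. For each kind of site, increasing $j$ by 1 increases $H$ by 1.

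The *zigzag* is the polygonal line whose arms are alternately $2\Delta e'$ (steep) and $2\Delta e$ (shallow), with steep arm 0 centered at the origin. To its right come shallow arm 1, steep arm 1, shallow arm 2, and so on. From left to right along the zigzag, $\eta$ does not increase and $\eta'$ does not decrease.

Center a steep pattern on steep arm 0. For $t=1,\dots,m$, put a translated shallow pattern on shallow arm $t$ and a translated steep pattern on steep arm $t$, with their first and last pins on the arm. Their sites get the superscript $t$. Slide the patterns along their arms, one after the other, until

$$H(\text{high }G^t_j)=H(\text{high }Z^{t-1}_j),\qquad H(\text{low }Z^t_j)=H(\text{low }F^t_j).\tag{1}$$

If an equation in (1) holds for one $j$, it holds for all $j$. The $H$-range of each pattern differs by $O(1)$ from that of the previous one. We take for $\Delta$ a large constant multiple of $N+m$, so that every pattern lies along the middle half of its arm.

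Reflect the patterns through the origin to obtain the left half. Divide the remaining straight pieces of the zigzag into equal parts shorter than a small constant, and make all division points pins. The boxes so created are *fillers*.

A *ball* is a set $p+\rho K$, with center $p$ and radius $\rho>0$. In the right half we use the following balls, for all $t$ and $j$. Each is determined by requiring that the given points of $K$ map to the listed corners.

| | type | listed corners | points of $K$ | radius |
|---|---|---|---|---|
| B1 | upper | high $F^t_j$, high $Q^t_j$ | $-T'$, $-T$ | $\mu$ |
| B2 ($j<N$) | lower | low $Q^t_j$, low $G^t_j$, low $F^t_{j+1}$ | $T$, $T+(\mu,-\nu)$, $T'$ | $1$ |
| B3 | lower | low $F^t_j$, low $Z^t_j$ | $U$, $U'$ | $\Theta(\Delta)$ |
| B4 | upper | high $Z^{t-1}_j$, high $G^t_j$ | $-U'$, $-U$ | $\Theta(\Delta)$ |

The balls B3 and B4 exist because, by (1), their two corners differ by a positive multiple of $e+e'$. The left half gets the reflected balls. Reflection exchanges low with high and lower with upper. There are $O(\Delta^2)$ balls in all.

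Finally, prolong the zigzag symmetrically by $O(1)$ arms of fillers, until every point within distance 1 of a ball lies strictly inside the rectangle spanned by the first and last pin. Planar distances are taken in the maximum norm. Put

$$\Omega^+=\{y\mid y\ll z\text{ for no pin }z\},\qquad\Omega^-=\{y\mid z\ll y\text{ for no pin }z\}.$$

**Lemma 2** *Let $B$ be a lower ball.*

*a) $\Omega^+$ does not meet the interior of $B$.*

*b) For every constant $\omega>0$ there is a constant $\omega'>0$ such that each point of $\Omega^+$ within distance $\omega'/\Delta$ of $B$ is within distance $\omega$ of a listed corner of $B$.*

*The same holds for upper balls and $\Omega^-$.*

**Proof** By symmetry it suffices to treat the right half.

*Ball B2.* In the coordinates of its period, $B=K-T$. Its points satisfy $y_1\le1$ and $y_2\le0$. Let $y\in B\cap\Omega^+$. The pin $(0,\mu)$ forces $y_1\ge0$.

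- If $y_1<\mu$, the pin $(\mu,0)$ forces $y_2=0$. So $y=(0,0)$, by the choice of $T$.
- If $\mu\le y_1<1$, the pin $(1,-\nu)$ forces $y_2\ge-\nu$. So $y=(\mu,-\nu)$, since the upper boundary of $K$ decreases strictly to the right of $T$.
- If $y_1=1$, the pin $(0,\mu)+e=(1+L,-1)$ forces $y_2\ge-1$. So $y=(1,-1)$, by the choice of $T'$.

These are the listed corners, and they lie on the boundary of $B$. This proves a). The argument uses one fixed configuration of a ball and four pins, so b) follows by compactness.

*Ball B1.* Its points satisfy $y_1\ge0$ and $y_2\ge\mu$. For $y\in B\cap\Omega^-$, the pin $(0,\mu)$ forces $y_1=0$ or $y_2=\mu$. In the first case the pin $(-L,2\mu)$ leaves only $y=(0,2\mu)$. In the second case the pin $(\mu,0)$ leaves only $y=(\mu,\mu)$. Both assertions follow as before.

*Ball B3.* On $B$, the maximum of $\eta$ is $\eta_0=\eta(\text{low }F^t_j)$ and the maximum of $\eta'$ is $\eta_0'=\eta'(\text{low }Z^t_j)$. Let $v$ be the vertex between shallow arm $t$ and steep arm $t$.

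Every box before $v$ has $\eta\ge\eta_0$ at its low corner. For the pattern on shallow arm $t$, this is shown by the first table. For fillers it holds because they are small and the zigzag has $\eta\ge\eta_0+\mu$ up to $v$. Earlier patterns lie within distance $O(1)$ of points of the zigzag at which $\eta-\eta_0$ is at least a constant times $\Delta$. In the same way, every box after $v$ has $\eta'\ge\eta_0'$ at its low corner.

Let $y\in\Omega^+$ be within distance 1 of $B$, and let $z$ be the last pin with $z_2>y_2$. Then $y_1\ge z_1$, so $y$ dominates the low corner of the box that starts at $z$. Hence $\eta(y)\ge\eta_0$ or $\eta'(y)\ge\eta_0'$. This proves a).

For b), say that $\eta(y)\ge\eta_0$, and let $y^\circ\in B$ be within distance $\omega'/\Delta$ of $y$. Then $\eta(y^\circ)\ge\eta_0-2\omega'/\Delta$. By Lemma 1, scaled by the radius $\rho$, the squared distance from $y^\circ$ to the low corner of $F^t_j$ is $O(\rho\omega'/\Delta)=O(\omega')$. This gives b).

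*Ball B4.* On $B$, the minima of $\eta'$ and $\eta$ are attained at high $Z^{t-1}_j$ and high $G^t_j$. Before the vertex between the two arms, no high corner has a larger $\eta'$-value than the former. After that vertex, no high corner has a larger $\eta$-value than the latter. So the argument for B3 applies with all inequalities reversed. □

### 5.3 Encoding a formula

We reduce from *planar monotone rectilinear 3-SAT*, which is NP-complete by de Berg and Khosravi [2]. Each clause has at most three literals, all positive or all negative. The formula comes with a drawing without crossings. The variables are disjoint segments of a horizontal line. Positive clauses are horizontal segments above the line, negative clauses are horizontal segments below it, and vertical *legs* join the clauses to their variables.

Give the variables consecutive blocks of even numbers, called *tracks*, in the order of the drawing. The block of a variable $v$ contains first a track for each positive leg at $v$, then a track $j(v)$, and then a track for each negative leg at $v$. The legs on each side keep their order. Let $N$ be the largest track plus 1.

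Give the clauses on each side distinct *levels* $2,3,\dots$, in order of their distance from the line. Let $m$ be the largest level. Since the drawing has no crossings, we have:

(∗) No leg of a clause lies between the outer legs of a clause of lower level on the same side.

In the right half, consider the arcs

$$F^t_j\to G^t_j,\qquad F^t_j\to F^t_{j+1},\qquad G^t_j\to F^{t-1}_j\ \ (t>1),\qquad G^1_j\to Z^0_j .$$

We declare the following sites *open*.

- For a positive clause of level $t$ with legs $j_1<\dots<j_s$: the sites $F^t_j$ with $j_1\le j\le j_s$, and for each leg $j$ the sites $G^u_j$ and $F^{u-1}_j$ with $2\le u\le t$. The site $F^t_{j_1}$ is the *source* of the clause.
- For a variable $v$ with a positive leg: the sites $F^1_j$ with $j$ running from its first positive leg to $j(v)$, and the site $G^1_{j(v)}$.

All other $F$- and $G$-sites of the right half are *closed*. By (∗), and because tracks are even, a path through open sites from a source can only run along its own clause, down one of its legs, and along level 1 to $j(v)$. So the sites $Z^0_j$ that it can reach are exactly the $Z^0_{j(v)}$ with $v$ in the clause.

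We *mark* the low corner of every source and the high corner of every closed site. For the negative clauses we do the same with the track numbers $N+1-j$, and reflect the result into the left half. The reflection maps $Z^0_{N+1-j}$ to $Z^0_j$.

A *valid choice* selects one of the two corners of every site, such that all marked corners are selected and every ball has a selected listed corner. A site is called low or high according to its selected corner.

**Lemma 3** *If the formula is satisfiable, there is a valid choice. Conversely, given a valid choice, the formula is satisfied by making $v$ true exactly when $Z^0_{j(v)}$ is high.*

**Proof** Take a valid choice. If $F^t_j$ is low, then $j<N$, since $F^t_N$ is closed. By B1 the site $Q^t_j$ is high, so by B2 one of $G^t_j$ and $F^t_{j+1}$ is low. If $G^t_j$ is low, then $Z^{t-1}_j$ is high by B4. For $t>1$, B3 then makes $F^{t-1}_j$ low. Closed sites are high. Thus a path of open sites leads from each source to a high site $Z^0_{j(v)}$, and every positive clause is satisfied. By reflection, every negative clause contains a variable $v$ with $Z^0_{j(v)}$ low.

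Now take a satisfying assignment. Make $Z^0_{j(v)}$ high for the true variables $v$, and all other $Z^0_j$ low. For each positive clause, choose an open path from its source to a true variable. In the right half, make the $F$- and $G$-sites on these paths low and the others high. For $t\ge1$, make $Q^t_j$ and $Z^t_j$ high exactly when $F^t_j$ is low. Then B1 and B3 hold by definition. B2 and B4 hold because each path continues until it reaches a high $Z^0_j$. The left half is treated by reflection. □

### 5.4 The data set

**Proof of Theorem 4** Undo the rescaling of the axes. This preserves dominance and radii, and it changes distances by constant factors only.

Let $\Phi=O(\Delta^4)$ be the sum of $\rho^r$ over all balls. Let $\delta\le1$ be a sufficiently small constant times $\Delta^{-4}$. Choose polynomially bounded integers $W$ and $\Lambda$ such that $W\ge(\Phi+1)/\delta^r$, and such that $\Lambda$ exceeds the absolute value of every coordinate of a pin or center by more than $\Phi+2$.

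The data set has the following *plus* and *minus* instances. The part after the first two coordinates lies in $\mathbb R^{D-2}$.

- For each lower ball $p+\rho K$, one plus instance $(p,-\Lambda\mathbf 1-\rho c)$.
- For each upper ball $p+\rho K$, one minus instance $(p,\Lambda\mathbf 1+\rho c)$.
- For each pin or marked corner $z$, $W$ plus copies of $(z,-\Lambda\mathbf 1)$ and $W$ minus copies of $(z,\Lambda\mathbf 1)$.
- For each $k\in J'$, $W$ minus copies of $g_k=(\Lambda,\Lambda,-\Lambda\mathbf 1_{\{k\}})$ and $W$ plus copies of $-g_k$. These are the *guards*. There are none if $D=2$.

In Problem A, plus instances have label 1 and minus instances have label 0. In Problem AL we use the same points.

*A valid choice gives a repair of cost at most $\Phi$ in both problems.* Move the instance of each ball to a selected listed corner, with remaining coordinates $-\Lambda\mathbf 1$ if it is a plus instance and $\Lambda\mathbf 1$ otherwise. Its displacement is $\rho(a,\pm c)$ with $a\in K$, which has norm at most $\rho$. Leave the other instances in place.

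The pins and the selected corners lie on one decreasing staircase, so no two of them are related by $\ll$. No point now has a $k$-th coordinate below $-\Lambda$ or a first coordinate above $\Lambda$. Hence $g_k$ is not related by $\ll$ to any point, and by symmetry neither is $-g_k$.

*In either problem, a repair of cost at most $\Phi+\delta$ gives a valid choice.* We use only that no plus instance ends $\ll$ a minus instance.

No instance moves farther than $\Phi+1$. So, apart from the guards, the last $D-2$ coordinates of plus instances stay below $-1$, and those of minus instances stay above 1. Furthermore, in every group of $W$ copies, some copy moves at most $\delta$.

Consider the instance of a lower ball $p+\rho K$. Suppose that it moves a distance $\lambda$ and ends with first two coordinates $y$. Put $\hat y=y+(\delta,\delta)$. Comparison with the least moved minus copy of each pin shows that $\hat y\in\Omega^+$.

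For $k\in J'$, the instance stays strictly below the least moved copy of $g_k$ in every coordinate other than $k$. So its $k$-th coordinate rises by at least $\rho\theta-\delta$. Therefore

$$\rho\le\|(\hat y-p,\rho c)\|\le\lambda+D\delta.\tag{2}$$

The first inequality holds because $\hat y$ is not interior to the ball, by Lemma 2a. The second holds because the norm is absolute. Upper balls are symmetric.

By (2), every ball has $\lambda^r\ge\rho^r-O(\Delta\delta)$. There are $O(\Delta^2)$ balls, and their total cost is at most $\Phi+\delta$. Since the radii are bounded below by a constant, every ball also has $\lambda\le\rho+O(\Delta^3\delta)$.

Thus $a=(\hat y-p)/\rho$ satisfies $\|(a,c)\|\le1+\xi$ with $\xi=O(\Delta^3\delta/\rho)$. As $\|(0,0,c)\|\le\theta$, convexity gives

$$\frac{1-\theta}{1-\theta+\xi}\,a\in K.$$

So $\hat y$ is within distance $O(\Delta^3\delta)$ of the ball. Let $\omega$ be one tenth of the shortest side of a site. By the choice of $\delta$ and Lemma 2b, $y$ is within distance $2\omega$ of a listed corner.

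Now look only at the first two coordinates, and ignore the guards. Select the high corner of a site if its center is $\ll$ some repaired minus instance, and the low corner otherwise. A minus instance within $2\omega$ of a high corner makes the site high. A plus instance within $2\omega$ of a low corner makes the site low, since otherwise it would end $\ll$ a minus instance. Applied to the balls and to the least moved copies of the marked corners, this shows that the choice is valid. The argument is unaffected if the centers of the sites are known only to within $\omega$.

*The reduction runs in polynomial time.* The data set has polynomially many instances. Each coordinate is a linear combination of a fixed finite list of real constants, with explicit rational coefficients of polynomial magnitude. Round the coordinates so accurately that the cost of any repair costing at most $\Phi+1$, before or after rounding, changes by at most $\delta/4$. An inverse polynomial error suffices, so $O(\log\Delta)$ binary digits of each constant are enough.

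The norm need not be computable, so we try all of the polynomially many values of these digits, a device due to Karp and Lipton [8]. For each, we ask for a repair with inverse polynomial relative error $\varepsilon\le\delta/(4\Phi+4)$. We read off an assignment as above and in Lemma 3, and we test it.

If the formula is satisfiable and the digits are right, the repair costs at most $\Phi+\delta$ on the unrounded data, so the test succeeds. If the formula is unsatisfiable, every test fails. □

## 6 The Staircase algorithm

In the plane, the optimum can be approximated arbitrarily well. The algorithm follows the boundary from left to right. It remembers nearby parts precisely and distant parts coarsely, in the spirit of Arora's portals [1].

**Theorem 5** *Let $D=2$ and $r\in\{1,2\}$, and let the absolute norm be computable in polynomial time to any relative accuracy. For Problem A with two classes and for Problem AL, a repair within a factor $1+\varepsilon$ of optimal can be found in time $(n/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input length.*

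**Proof** It suffices to reach a factor $1+O(\varepsilon)$ for small $\varepsilon$. Call the $r$-th root of the cost the *value* of a repair, and let opt be the least value.

*Rounding.* We may assume that there is a conflict. Let $\gamma$ be the largest gap. Some instance must move at least $\gamma/2$. Algorithm 2 with $a_x=b_x=\frac\gamma2\mathbf 1$ moves every instance at most $\gamma$. So $\gamma/2\le\text{opt}\le n\gamma$. Scale the data so that $\gamma=n/\varepsilon$. An error $O(1)$ per instance now changes a value by $O(\varepsilon)\,\text{opt}$.

In each coordinate, shorten to $5n\gamma$ every longer interval between consecutive data values. Displacements of length at most $2n\gamma$ repair the new data exactly when they repair the old data. Rounding all coordinates down creates no relation $\ll$, so it maps repairs to repairs.

We may therefore assume that the instances are integer points, and that they have an integer repair of value at most $(1+O(\varepsilon))\,\text{opt}$. All these points lie inside a square $[0,M]^2$, where $M=O(n^3/\varepsilon)$ is a power of two.

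*Staircases.* A staircase is a path from $(0,M)$ to $(M,0)$ with unit steps to the right or down. Every integer point $z$ of the square can be written uniquely as $p+s\mathbf 1$, with $p$ a vertex of the path. The *sign* of $z$ is the sign of $s$. It tells whether $z$ is below, on or above the path, and it is a monotone function of $z$.

In Problem A, the *permitted* positions are those on or above the path for the higher class, and those on or below it for the lower class. In Problem AL they are the positions on the path. Permitted positions always form a repair.

Conversely, every integer repair is permitted by some staircase. Take the boundary of the down-set generated by $(0,M)$, $(M,0)$ and the repaired points of the lower class. In Problem AL, use all repaired points.

*States.* Put $\kappa=4/\varepsilon+1$. A point $z$ of the square is a *portal* of $p$ if, for some integer $i$ with $1\le2^i\le M$,

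$$z\in2^i\mathbb Z^2\quad\text{and}\quad\|z-p\|_\infty\le\kappa2^i.$$

A *state* is an integer point $p$ together with a monotone assignment of signs to its portals, in which a portal $p+s\mathbf 1$ has the sign of $s$. For each $i$ the portals form a grid of side $O(\kappa)$, which has $2^{O(\kappa)}$ monotone sign patterns. So there are $M^{O(1/\varepsilon)}$ states.

Draw an arc from a state at $p$ to a state at $p+(1,0)$ or $p-(0,1)$ if the two agree on their common portals. Every staircase, with its true signs, gives a path of states from $(0,M)$ to $(M,0)$.

Conversely, along any such path of states all signs are true for the underlying staircase. Indeed, the vertices having a given $z$ as a portal are those within a fixed maximum-norm distance of $z$, so they are consecutive. If there are any, they include the vertex on the diagonal through $z$, since that vertex is a nearest one. There the sign of $z$ is true by definition.

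*Charges.* A state at $p$ is charged for each instance $x$ on the diagonal through $p$. The charge is 0 if the position of $x$ is permitted. If $x$ is too low, the charge is the minimum of $\|z-x\|^r$ over the portals $z$ of nonnegative sign. If $x$ is too high, we use the portals of nonpositive sign.

The algorithm finds a path of states of least total charge. It then moves each charged instance toward its portal until it meets the staircase. This is a repair that costs at most the total charge.

It remains to bound the charges for a staircase that permits the integer repair above. Let $x$ be too low, and let $p$ be the vertex on its diagonal. Let $x'$ be its repaired position and $\rho=\|x'-x\|$. Since $x'\not\ll p$, we have $\|p-x\|_\infty\le\rho$.

Choose $i$ with $2^i\le\max(1,\varepsilon\rho)<2^{i+1}$, and round $x'$ up to $z\in2^i\mathbb Z^2$. Then $z$ lies in the square and has nonnegative sign. It is a portal of $p$, because $\|z-p\|_\infty\le2\rho+2^i\le\kappa2^i$. Moreover,

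$$\|z-x\|\le\rho+2(2^i-1)\le(1+2\varepsilon)\rho.$$

Instances that are too high are symmetric. So the output has value at most $(1+O(\varepsilon))\,\text{opt}\le2n\gamma$, and its displacements transfer to the original data. □

## 7 The complexity for many attributes

**Theorem 6** *Let $D$ be part of the input, and let the cost be $\sum_x\sum_k|x_k'-x_k|^r$ with $r\in\{1,2\}$. Problems A and AL can be approximated in polynomial time within a factor $2^r(1+\ln n)$. For some constant $c_0>0$, approximation within $c_0\ln n$ is NP-hard, both for Problem A with two classes and for Problem AL.*

**Proof** Form a set cover problem whose elements are the conflicts. For an instance $x$, a coordinate $k$ and a number $s>0$, take the set of conflicts $(x,y)$ with $y_k-x_k\le s$, and the set of conflicts $(y,x)$ with $x_k-y_k\le s$. Each of these sets has weight $s^r$ and at most $n$ elements. Only differences of data values are needed for $s$.

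A set cover gives a cover of no greater cost: let $a_{x,k}$ and $b_{x,k}$ be the largest values of $s$ used in the two directions. Conversely, in any cover each conflict $(x,y)$ has a coordinate with $a_{x,k}+b_{y,k}\ge y_k-x_k$. One of the two terms is at least half the right side. So doubling all vectors gives a set cover of at most $2^r$ times the cost. The greedy algorithm approximates this set cover problem within $1+\ln n$ [4], and Theorem 2 gives the first assertion.

For the second, recall that minimum hitting set is NP-hard to approximate within some constant times the logarithm of the instance size [14]. Take a family of nonempty subsets of $\{1,\dots,D\}$. Use one plus instance $x=0$. For each set of the family, use $4D$ minus copies of the point whose coordinates are 1 on that set and $D+1$ elsewhere.

Moving $x$ to the indicator vector of a hitting set is a repair in both problems, and its cost is the size of that set.

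Conversely, take a repair of cost $q$. If $q>D$, the whole ground set is a hitting set of size less than $q$. Otherwise, $x$ moves at most $D$, and some copy of each minus point moves at most $\frac12$. Each set of the family must then contain a $k$ with $x_k'\ge\frac12$. These coordinates form a hitting set of size at most $4q$. Since $n$ is polynomial in the size of the hitting set instance, the assertion follows. □

## 8 Conclusion and future work

For real-valued attributes, the difficulty of a repair depends on how changes are measured. Counting changed values leads back to the antichain problem for labels. Measuring displacements in a weighted maximum norm leads to a convex program. Every other absolute norm gives an NP-hard problem, already with two changeable coordinates. Thus allowing errors in the explanatory variable turns least squares isotonic regression from a polynomial problem into an NP-hard one, although it can still be approximated arbitrarily well.

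Several questions remain. Theorem 5 does not cover two attributes with many classes, or a fixed dimension $D\ge3$. There Theorem 3 gives a constant ratio, and the best constant is open. The running time in Theorem 5 is high, and a scheme whose exponent does not depend on $\varepsilon$ would be more useful. Finally, Algorithm 1 needs room between and beyond the existing attribute values, so attributes on a finite ordinal scale require a separate study.
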